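# Weighted Sums Approximate the Whole Pareto Front in Randomly Perturbed Multi-objective Multi-agent Reinforcement Learning on Recurrent Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective multi-agent reinforcement learning (MOMARL) is easiest to distribute when agents need only agree on objective weights, but the maximizers of a weighted sum can jump over most of the Pareto front. We show that slight independent heterogeneity removes these jumps when random walk on the interaction graph is recurrent. Take any $N$-agent instance with local transitions and policies, bounded rewards and degrees, and summable discounted influence. Multiply each agent's reward for each objective by an independent $\mathsf N(1,\sigma^2)$ factor. With high probability, every attainable return vector then has a weight vector *all* of whose near-optimal policies attain it, up to an error controlled by the walk's average escape rate. For optimal policies and a fixed number of objectives, the error is $O(\sigma^{-1/2}(\log N)^{-1/4})$ on planar graphs and on graphs of quadratic growth. For small $\sigma$, the conclusion fails on grids of dimension three or more. The main tool is a quantitative Aizenman–Wehr rounding theorem for Gaussian disorder on an arbitrary finite graph, which needs neither a lattice nor ferromagnetic interactions.

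## 1 Introduction

Teams of robots, sensors or traffic signals must balance several objectives while interacting only with their neighbors. The simplest approach is to maximize a weighted sum. Its weakness is that the solution can depend discontinuously on the weights. Even for one agent, a whole range of weights may select the same vertex of the Pareto front (Luo & Pappas, 2026). With several agents and product policies, Lagrangian duality can also fail (Alatur et al., 2023). Almost every weight does determine a unique return vector (Klemenc & Scagliotti, 2026), but this does not limit the jumps at the remaining weights.

Citing the limitations of fixed weights, the paper *Distributed Algorithm for Multi-objective Multi-agent Reinforcement Learning* (Anonymous) adapts the weights by consensus in the networked model of Qu et al. (2020). Its guarantee is approximate Pareto-stationarity. It leaves open which trade-offs a common weight vector can select.

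In statistical physics, a jump of the optimizer is a first-order phase transition. Imry & Ma (1975) predicted, and Aizenman & Wehr (1990) proved, that weak disorder removes such transitions on $\mathbb Z^d$ for $d\le2$. For general spin systems in a square of side $n$, Dario et al. (2024) obtained the rate $(\log\log n)^{-1/4}$. Much sharper results for the ferromagnetic Ising model use its monotonicity (Ding & Wirth, 2023). All of these arguments use the geometry of the lattice, whereas a network of agents is generally neither a lattice nor monotone.

We therefore ask: *On which networks does agreement on weights suffice to select any Pareto trade-off in a typical instance?* Our contributions are the following.

1. We prove a rounding theorem on every finite graph, with a bound in terms of effective resistance (Theorem 1). Under its hypotheses and for bounded degrees, a vanishing escape rate is both necessary and sufficient (Proposition 2). The theorem extends Aizenman–Wehr rounding, for bounded nearest-neighbor interactions and Gaussian fields, to all bounded-degree graph sequences with recurrent local limit (Corollary 2).
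2. For perturbed MOMARL instances satisfying Assumptions 1–2, we prove that weighted sums approximate the whole Pareto front when the escape rate is small (Theorem 2). A consensus algorithm with exact planning on blocks finds the weights, and its individual iterates meet the target (Corollary 1).
3. For weak noise, we show that the conclusion fails on grids of dimension $d\ge3$, and that the stability rate on the square grid is at best a power of $1/\log N$ (Theorem 3).

Table 1: Main symbols.

| Symbol | Meaning |
| --- | --- |
| $v_i^m(\pi)$ | Unperturbed value of agent $i$ in objective $m$ |
| $X_i^m$ | Random factor multiplying that value |
| $J(\pi)$ | Perturbed return vector |
| $\Psi(\lambda)$ | Optimal weighted return |
| $\mathrm{esc}(\nu)$ | Average escape rate at killing rate $\nu$ |
| $\partial A$ | Edges with exactly one endpoint in $A$ |

## 2 The perturbed MOMARL problem and preliminaries

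### 2.1 Model

The agents $\mathcal N=\{1,\dots,N\}$ are the vertices of a graph $\mathcal G=(\mathcal N,\mathcal E)$. There are $M$ objectives.

**Dynamics:** Agent $i$ has finite state and action sets. Given the current states and actions, the agents move independently according to $\mathcal P_i(s_i'\mid s_{\mathcal N_i^1},a_i)$, where $\mathcal N_i^\kappa$ is the ball of radius $\kappa$ around $i$. The initial distribution is arbitrary.

**Policies:** $\Pi$ is the compact set of product policies $\prod_i\pi_i(a_i\mid s_i)$. It is the closure of the local softmax class.

**Rewards:** Objective $m$ has discount factor $\gamma_m\in(0,1)$, and $\gamma=\max_m\gamma_m$. Put
$$v_i^m(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma_m^t\,r_i^m(s_{i,t},a_{i,t}).$$

**Perturbation:** As in smoothed analysis (Spielman & Teng, 2004), the instance is arbitrary and is then perturbed once. Fix $\sigma\in(0,1]$ and let $X_i^m=1+\sigma g_i^m$, with independent standard Gaussians $g_i^m$. The objectives are
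$$J^m(\pi)=\frac1N\sum_iX_i^m\,v_i^m(\pi).$$

### 2.2 Preliminaries

Let $R$ bound $|r_i^m|$ and set $B=R/(1-\gamma)$. Write $\Sigma_M$ for the probability simplex and $\Psi(\lambda)=\max_{\pi\in\Pi}\lambda\cdot J(\pi)$. The letters $C,c$ denote positive constants, which are absolute unless stated otherwise.

**Definition 1.** A policy $\pi$ is *$\delta$-optimal for* $\lambda\in\Sigma_M$ if $\lambda\cdot J(\pi)\ge\Psi(\lambda)-\delta B$.

**Definition 2.** Let $\mathcal L$ be the graph Laplacian, $\nu\in(0,1]$, and $G=(\mathcal L+\nu I)^{-1}$. The *average escape rate* is
$$\mathrm{esc}(\nu)=\frac1N\sum_i\frac1{G_{ii}}.$$

Here $G_{ii}$ is the effective resistance from $i$ to a ground joined to every vertex with conductance $\nu$. Equivalently,
$$\frac1{G_{ii}}=\min_{h:\,h_i=1}\mathcal D(h),\qquad \mathcal D(h)=\sum_{\{j,l\}\in\mathcal E}(h_j-h_l)^2+\nu\sum_jh_j^2.\tag{1}$$
In particular $\mathrm{esc}(\nu)\ge\nu$. For bounded degrees and small $\nu$, the escape rate is small when a walk from a typical agent is likely to return within time $1/\nu$.

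The only property of the dynamics that we use is finite propagation, as in Qu et al. (2020).

**Lemma 1.** *If $\pi$ and $\pi'$ agree at every agent at distance less than $k$ from $i$, then $|v_i^m(\pi)-v_i^m(\pi')|\le2B\gamma^k$.*

The proof is in Appendix A.1.

## 3 Distributed weighted-sum algorithm

Let $y\in\operatorname{conv}J(\Pi)$ be a target, for example any Pareto-optimal return vector. For $\omega>0$, we seek the minimizer $\lambda^*$ over $\Sigma_M$ of
$$\Phi(\lambda)=\Psi(\lambda)-\lambda\cdot y-\omega\sum_m\log\lambda_m.\tag{2}$$
Algorithm 1 is the standard projected subgradient method for (2). Division by a vector is coordinatewise.

**Algorithm 1: Block optimization with consensus on weights**

**Require:** a target $y$, a parameter $\omega$, and a partition of $\mathcal N$ into blocks. Start from uniform weights $\lambda^{(1)}$ and any policy $\pi^{(0)}$. For $t=1,2,\dots$:

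1. **Policy step.** Each block $P$ chooses its agents' policies to maximize $\sum_{i\in P}\sum_m\lambda^{(t)}_mX_i^mv_i^m$, with the other agents following $\pi^{(t-1)}$. These choices form $\pi^{(t)}$.
2. **Consensus step.** The agents average their value vectors to obtain $J(\pi^{(t)})$.
3. **Weight step.** Set $d_t=J(\pi^{(t)})-y-\omega/\lambda^{(t)}$. Let $\lambda^{(t+1)}$ be the Euclidean projection of $\lambda^{(t)}-d_t/(2\omega t)$ onto
$$\{\lambda\in\Sigma_M:\ \textstyle\min_m\lambda_m\ge\omega/(6B+M\omega)\}.$$

We assume exact block optimization, evaluation and averaging, and make no claim about sample complexity. Dual methods normally control only an average of the returns of their iterates. We will control each late iterate.

## 4 Pareto-front guarantee for weighted sums and Algorithm 1

**Assumption 1.** The unperturbed rewards satisfy $|r_i^m|\le R$, and all degrees are at most $D$, where $D\ge1$.

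**Assumption 2 (summable influence).** For every agent $i$, $\sum_j\gamma^{\operatorname{dist}(i,j)}\le K$.

Assumption 2 holds with $K$ independent of $N$ for every $\gamma<1$ under polynomial growth, and on any graph if $\gamma(D-1)<1$.

The argument has three stages. First, exchanging two optimal policies on a set $A$ changes the total return mainly near $\partial A$, which yields inequality (3) below. Second, Theorem 1 shows that (3) forces the two policies to have nearly equal mean values. Third, concentration makes this conclusion uniform in the weights.

**Theorem 1 (rounding on an arbitrary graph).** *Let $\mathcal G$ be any finite graph, $\nu\in(0,1]$, $\beta>0$, and $\eta$ a standard Gaussian vector in $\mathbb R^N$. Let $f^\pm:\mathbb R^N\to[-1,1]^N$ and $c_e,c_i:\mathbb R^N\to[0,\infty)$ be measurable, with*
$$\mathbb E\Big[\sum_{e\in\mathcal E}c_e(\eta)^2+\sum_{i\in\mathcal N}c_i(\eta)^2\Big]\le\beta^2N.$$
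*Suppose that for all $x,x'\in\mathbb R^N$ and $A\subseteq\mathcal N$,*
$$\sum_{i\in A}(x_i'-x_i)\big(f_i^+(x)-f_i^-(x')\big)\le\sum_{e\in\partial A}\big(c_e(x)+c_e(x')\big)+\sqrt\nu\sum_{i\in A}\big(c_i(x)+c_i(x')\big).\tag{3}$$
*Then the gaps $\Delta_i=\mathbb Ef_i^+(\eta)-\mathbb Ef_i^-(\eta)$ satisfy*
$$\Big(\frac1N\sum_i|\Delta_i|^{5/4}\Big)^{4/5}\le C\big(\beta^2\,\mathrm{esc}(\nu)\big)^{1/4}.\tag{4}$$

The proof, in Appendix A.2, applies (3) to the level sets of a multiscale random function. Such functions go back to Ajtai et al. (1984). We also resample the coordinates read by a decision tree, as in O'Donnell et al. (2005).

The new step is to let each random coefficient act only on vertices whose *current height* is close to that of its source. A level set can then be determined from part of the noise without any geometric assumption. A commutator identity bounds the loss caused by this restriction.

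**Theorem 2 (weighted sums approximate the front).** *Under Assumptions 1–2, put*
$$\omega(\delta)=CB\Big(\frac{DK^2}{\sigma^2}\,\mathrm{esc}(\delta^{1/4})\Big)^{1/4}.$$
*With probability at least $1-3(5N)^Me^{-\sqrt N/8}$, the following hold for all $\delta\in[1/N,1]$.*

*(i) For every $\lambda\in\Sigma_M$, any two policies $\pi,\pi'$ that are $\delta$-optimal for $\lambda$ satisfy*
$$\lambda_m|J^m(\pi)-J^m(\pi')|\le\omega(\delta)\quad\text{for all }m.$$

*(ii) For every $y\in\operatorname{conv}J(\Pi)$, let $\lambda^*$ minimize (2) with $\omega=\omega(\delta)$. Every policy $\pi$ that is $\delta$-optimal for $\lambda^*$ satisfies*
$$J^m(\pi)\ge y_m-M\omega(\delta)\quad\text{for all }m.$$

The proof is in Appendix A.3. The bound does not depend on the numbers of states and actions. Part (ii) needs no tie-breaking rule or shared randomness, although the target may be the return of a mixture of policies.

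**Corollary 1.** *In the setting and on the event of Theorem 2, run Algorithm 1 with $\omega=\omega(\delta)$. Suppose that at most $\theta N$ edges join different blocks, where*
$$12\sqrt{2K\theta}\le\min\{\delta/2,\ \delta^2\omega/(288MB)\}.$$
*Then $J^m(\pi^{(t)})\ge y_m-M\omega$ for all $m$ and all $t\ge t_0$, where $t_0$ is polynomial in $M$, $B/\omega$ and $1/\delta$.*

Theorem 1 also applies to the spin systems that motivated it.

**Corollary 2.** *Consider finitely valued spins $s_i$ on a graph of maximum degree $D$, at any temperature. Allow arbitrary single-site terms and arbitrary edge interactions bounded by $1$. Add the field term $\sum_i(h+\sigma g_i)f_i(s_i)$, with $|f_i|\le1$ and independent standard Gaussians $g_i$. Then the Gibbs averages satisfy, for all $h\in\mathbb R$ and $u\in(0,1]$,*
$$\frac1N\sum_i\big|\mathbb E\langle f_i\rangle_{h+u}-\mathbb E\langle f_i\rangle_{h-u}\big|\le C\Big(\frac{D+1}{\sigma^2}\,\mathrm{esc}(u^2)\Big)^{1/4}.$$

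Both corollaries are proved in Appendix A.4.

## 5 Examples and limits

We first identify graphs on which the bounds tend to zero.

**Proposition 1.** *(i) Planar graphs of maximum degree $D$ satisfy $\mathrm{esc}(\nu)\le C_D/\log(2/\nu)$.*

*(ii) If $|\mathcal N_i^\kappa|\le A_0\kappa^2$ for all $i$ and $\kappa\ge1$, then $\mathrm{esc}(\nu)\le C_{A_0}/\log(2/\nu)$.*

*(iii) If bounded-degree graphs $\mathcal G_n$ converge locally, in the sense of Benjamini & Schramm (2001), to an almost surely recurrent graph, then $\mathrm{esc}_{\mathcal G_n}(\nu_n)\to0$ whenever $\nu_n\to0$.*

In cases (i) and (ii), with the other parameters fixed, $\omega(1/N)=O(\sigma^{-1/2}(\log N)^{-1/4})$. Case (ii) includes agents placed in the plane with bounded density and bounded interaction range.

The escape rate is the exact qualitative criterion for Theorem 1.

**Proposition 2.** *(i) For every graph of maximum degree $D$ and every $\nu\in(0,1]$, there are functions satisfying the hypotheses of Theorem 1 with $\beta=1$ for which the left side of (4) is at least $\mathrm{esc}(\nu)/(D+1)$.*

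*(ii) The exponent $1/4$ in (4) cannot be increased uniformly over graphs.*

Both propositions are proved in Appendix A.5.

The perturbation in Theorem 2 is necessary. Without it, let each agent choose between the returns $(1,-1)$ and $(-1,1)$. The target $(0,0)$ is attainable, yet every weight has an optimal policy that misses it by $1$. Some condition on the graph is necessary too.

**Theorem 3.** *Let $\mathcal G$ be the grid $\{1,\dots,n\}^d$. For $\sigma\le\sigma_0(d)$ and all large $n$, there are instances with $\gamma=1/2$ and $R=4d$ for which the following hold with probability at least $1/2$.*

*(i) For $d\ge3$ and $M=2$, some policy has both returns at least $-0.1$, but every weight has a $(1/n)$-optimal policy with one return at most $-0.8$.*

*(ii) For $d=2$ and $M=3$, two $(1/n)$-optimal policies for the uniform weights have first returns that differ by at least $\min\{1,c\,\sigma^{-1}(\log n)^{-3/4}\}$.*

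The proof, in Appendix A.6, adapts the Peierls argument of Ding & Zhuang (2024).

## 6 Conclusions

On recurrent graphs, under Assumptions 1–2, slight Gaussian heterogeneity lets a common weight vector select any trade-off up to a vanishing error. Two questions remain. On the square grid, the worst-case stability exponent is located here only between $1/4$ and $3/4$. Also, recurrence is necessary under the general hypotheses of Theorem 1, but for MOMARL instances we prove failure only on grids of dimension at least three.

## A Appendix

### A.1 Proof of Lemma 1

Run both policies from the same initial state with the same local random numbers. By induction on $t$, the states and actions at time $t$ agree at all agents within distance $k-1-t$ of $i$. Hence the rewards of $i$ agree before time $k$. The remaining discounted rewards differ by at most $2B\gamma^k$. ∎

### A.2 Proof of Theorem 1

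Fix $\Lambda>0$ and a nonempty set $U\subseteq\mathcal N$ with $\Lambda\le G_{ii}\le2\Lambda$ for all $i\in U$.

**Lemma 2 (kernels).** *There are integers $k_0\le k_1$ with $4^{k_1}\le4/\nu$, symmetric matrices $Q_k\in\mathbb R^{U\times U}$, and matrices $H_k\in\mathbb R^{\mathcal N\times U}$, for $k_0\le k\le k_1$, with the following properties. Write*
$$\rho_k(i)=4^k\sum_jQ_k(i,j)^2,\qquad d_H(i,j)^2=\sum_k\|H_k(i,\cdot)-H_k(j,\cdot)\|^2.$$

*(a) $\sum_kQ_k^2=I$. For $i\in U$, $H_k(i,\cdot)=4^kQ_k(i,\cdot)$ and $\Lambda/4\le\sum_k\rho_k(i)\le8\Lambda$.*

*(b) $\sum_k4^{-k}\|H_k(i,\cdot)\|^2\le8\Lambda$ for every $i\in\mathcal N$.*

*(c) $\sum_{\{i,j\}\in\mathcal E}d_H(i,j)^2\le32\Lambda|U|$.*

*(d) $\sum_k\sum_{i,j\in U}Q_k(i,j)^2\,d_H(i,j)^2\le256\Lambda^2|U|$.*

**Proof.** Let $G_U$ be the principal submatrix of $G$ on $U$, and let $L=G_U^{-1}$. This is the Schur complement of $\mathcal L+\nu I$ on $U$. We use three standard facts about electrical network reduction.

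- For $h\in\mathbb R^U$, $\langle h,Lh\rangle=\mathcal D(Th)$, where $Th$ is the extension of $h$ that minimizes $\mathcal D$.
- Row $i$ of $T$ is the hitting distribution on $U$ of the killed walk from $i$, so it is a subprobability vector.
- $L$ has nonpositive off-diagonal entries and nonnegative row sums, and $L\succeq\nu I$.

Let $q(x)=\cos(\pi x/2)\mathbf 1\{|x|<1\}$, and set
$$Q_k=q(kI+\log_4L),\qquad H_k=4^kTQ_k.$$
Let $k_0$ and $k_1$ be the first and last indices with $Q_k\ne0$. We have $\sum_kq(k+x)^2=1$, and an eigenvalue $\mu$ of $L$ contributes to $Q_k$ only if $1/4<4^k\mu<4$. Therefore $4^{k_1}\le4/\nu$ and
$$\tfrac14G_U\preceq\sum_k4^kQ_k^2\preceq4G_U,\qquad\sum_k16^k\operatorname{tr}(Q_kLQ_k)\le16\operatorname{tr}G_U\le32\Lambda|U|.\tag{5}$$
This proves (a). Jensen's inequality for the rows of $T$ gives (b). The trace sum in (5) equals $\sum_{k,j}\mathcal D(H_k(\cdot,j))$, which gives (c).

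For (d), the curve $x\mapsto(q(k+x))_{k\in\mathbb Z}$ has speed $\pi/2$ in $\ell^2$, and $(\log s)^2\le s+s^{-1}-2$. Hence
$$\sum_k\big(q(k+\log_4\mu)-q(k+\log_4\mu')\big)^2\le2\Big(\frac\mu{\mu'}+\frac{\mu'}\mu-2\Big).$$
Take $h\in\mathbb R^U$ and $F=\operatorname{diag}(h)$. Computing Frobenius norms in an eigenbasis of $L$ gives
$$\begin{aligned}\sum_k\sum_{i,j}Q_k(i,j)^2(h_i-h_j)^2&=\sum_k\|Q_kF-FQ_k\|_{\rm F}^2\\&\le4\big(\operatorname{tr}(FLFG_U)-\operatorname{tr}F^2\big)\\&=2\sum_{i\ne j}(-L_{ij})\,G_{ij}\,(h_i-h_j)^2\\&\le8\Lambda\langle h,Lh\rangle.\end{aligned}$$
The third line uses $\sum_{j\in U}L_{ij}G_{ji}=1$. The fourth uses $G_{ij}\le2\Lambda$ on $U$ and the sign properties of $L$. Apply this inequality to every column of every $4^lQ_l$, sum, and use (5). ∎

**The random height function.** Let $b_k=C_02^k\sqrt\Lambda$, where $C_0\ge12$ is an absolute constant fixed below. Let $\zeta=(\zeta_k(j))$, for $k_0\le k\le k_1$ and $j\in U$, be independent standard Gaussians. Start from $\varphi_{k_1}=0$ on $\mathcal N$. For $k=k_1,\dots,k_0$, define
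$$\chi_k(i,j)=\Big(1-\frac{(\varphi_k(i)-\varphi_k(j))^2}{b_k^2}\Big)_+,$$
$$\varphi_{k-1}(i)=\varphi_k(i)+\operatorname{clip}_{b_k}\Big(\sum_{j\in U}H_k(i,j)\chi_k(i,j)\zeta_k(j)\Big),\tag{6}$$
where $\operatorname{clip}_b$ is the projection onto $[-b,b]$.

Put $\varphi=\varphi_{k_0-1}$, and let $\mathcal F_k$ be generated by the $\zeta_l$ with $l>k$. The increments in (6) are conditionally symmetric, so they are martingale differences. Also $|\varphi-\varphi_k|\le2b_k$.

For a level $\tau\in\mathbb R$, define
$$A_\tau=\{i\in\mathcal N:\varphi(i)>\tau\},\qquad S_\tau=\{(k,j):j\in U,\ \varphi_k(j)\le\tau+4b_k\}.$$
The set of levels with $i\in A_\tau$ and $(k,j)\in S_\tau$ has length
$$\ell_k(i,j)=(\varphi(i)-\varphi_k(j)+4b_k)_+.$$
For $i\in U$, put
$$W_i=\sum_{k,j}Q_k(i,j)\zeta_k(j)\,\ell_k(i,j),\qquad\widetilde W_i=\sum_{k,j}Q_k(i,j)\zeta_k(j)\,\mathbb E\ell_k(i,j).$$

**Lemma 3.** *For a sufficiently large absolute constant $C_0$:*

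*(a) $\mathbb E(\varphi_k(i)-\varphi_k(j))^2\le4d_H(i,j)^2$ for all $i,j\in\mathcal N$ and all $k$, including $k_0-1$.*

*(b) For each $\tau$, an adaptive procedure determines $A_\tau$ by reading exactly the coordinates of $\zeta$ in $S_\tau$.*

*(c) $\sum_{i\in U}\mathbb EW_i\ge\Lambda|U|/10$ and $\sum_{i\in U}(\mathbb EW_i^2+\mathbb E\widetilde W_i^2)\le C\Lambda^2|U|$.*

**Proof.** (a) Clipping is $1$-Lipschitz, and $\chi_k$ is $(2/b_k)$-Lipschitz in the height difference. So, given $\mathcal F_k$, the difference of the increments at $i$ and $j$ has variance at most
$$2\|H_k(i,\cdot)-H_k(j,\cdot)\|^2+\frac{8\|H_k(j,\cdot)\|^2}{b_k^2}\,(\varphi_k(i)-\varphi_k(j))^2.$$
By Lemma 2(b), the coefficients of the last square sum to at most $64/C_0^2\le1/2$. Thus $V=\max_k\mathbb E(\varphi_k(i)-\varphi_k(j))^2$ satisfies $V\le2d_H(i,j)^2+V/2$.

(b) Suppose that we know the set $\{i:\varphi_k(i)\le\tau+4b_k\}$ and the values of $\varphi_k$ on it. This is true for $k=k_1$. Read $\zeta_k(j)$ for the members $j\in U$ of this set.

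If $\varphi_k(i)\le\tau+3b_k$, then every $j$ with $\chi_k(i,j)\ne0$ is in the set, so we can compute $\varphi_{k-1}(i)$. For every other $i$,
$$\varphi_{k-1}(i)>\tau+2b_k=\tau+4b_{k-1}.$$
The induction therefore continues, and its last step determines $\{\varphi\le\tau\}$.

(c) For $i\in U$, define
$$\alpha_k(i)^2=\sum_jQ_k(i,j)^2\,\frac{(\varphi_k(i)-\varphi_k(j))^2}{b_k^2},\qquad\mathrm{loss}(i)=\sum_k4^k\,\mathbb E\alpha_k(i)^2.$$
Part (a) and Lemma 2(d) give
$$\sum_{i\in U}\mathrm{loss}(i)\le1024\,\Lambda|U|/C_0^2.\tag{7}$$

Fix $i\in U$ and let $Z_k(\tau)=\sum_jQ_k(i,j)\zeta_k(j)\mathbf 1\{(k,j)\in S_\tau\}$. Then $W_i=\sum_k(I_k+I_k')$, where
$$I_k=\int_{-\infty}^{\varphi_k(i)}Z_k(\tau)\,d\tau,\qquad I_k'=\int_{\varphi_k(i)}^{\varphi(i)}Z_k(\tau)\,d\tau.$$

*An integral estimate.* Given $\mathcal F_k$, the variable $z_k=\varphi(i)-\varphi_k(i)$ is a martingale sum of clipped centered Gaussians. It is therefore sub-Gaussian with variance proxy $s_k^2=\sum_{l\le k}4^l\rho_l(i)$. Lemma 2(a) gives $\sum_k4^{-k}s_k^2\le11\Lambda$.

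Suppose that, given $\mathcal F_k$, $Z(\tau)$ is centered Gaussian with variance at most $\alpha^2$ whenever $|\tau-\varphi_k(i)|\le2b_k$. Minkowski's and Hölder's inequalities give
$$\mathbb E\Big[\Big(\int_{\varphi_k(i)}^{\varphi(i)}Z\,d\tau\Big)^2\,\Big|\,\mathcal F_k\Big]^{1/2}\le C\alpha\int_{\mathbb R}\mathbb P\big(|z_k|\ge|s|\ \big|\ \mathcal F_k\big)^{1/4}ds\le C\alpha s_k.\tag{8}$$
This does not require $Z$ and $z_k$ to be independent, and the constant does not depend on $C_0$.

*The mean.* The $I_k$ are martingale differences and have mean zero. Write $Z_k=(Q_k\zeta_k)(i)-Z_k'$. When $|\tau-\varphi_k(i)|\le2b_k$, the sum $Z_k'(\tau)$ involves only indices $j$ with $\varphi_k(j)-\varphi_k(i)>2b_k$. Its conditional variance is then at most $\alpha_k(i)^2$. By (8) and Cauchy–Schwarz,
$$\sum_k\Big|\mathbb E\int_{\varphi_k(i)}^{\varphi(i)}Z_k'\,d\tau\Big|\le C\sqrt{\Lambda\,\mathrm{loss}(i)}.$$

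Only the first increment of $z_k$ contributes to $\mathbb E[z_k\,(Q_k\zeta_k)(i)]$. Gaussian integration by parts gives
$$\mathbb E\big[z_k\,(Q_k\zeta_k)(i)\big]=\mathbb E\Big[p_k\,4^k\sum_jQ_k(i,j)^2\chi_k(i,j)\Big],$$
where $p_k$ is the conditional probability that (6) is not clipped at $i$. Chebyshev's inequality gives $p_k\ge1-8/C_0^2\ge1/2$. Since $\chi_k\ge0$, it follows that
$$\mathbb EW_i\ge\tfrac12\big(\Lambda/4-\mathrm{loss}(i)\big)-C\sqrt{\Lambda\,\mathrm{loss}(i)}.$$
Sum over $i$ and use (7). The result is at least $\Lambda|U|(1/8-512/C_0^2-C/C_0)$. Fix $C_0$ so that this is at least $\Lambda|U|/10$.

*The second moments.* By orthogonality and part (a), both $\mathbb E(\sum_kI_k)^2$ and $\mathbb E\widetilde W_i^2$ are at most
$$\sum_{k,j}Q_k(i,j)^2\big(72b_k^2+8d_H(i,j)^2\big).$$
By Lemma 2(a) and (d), the sum of this over $i\in U$ is at most $C\Lambda^2|U|$. Finally, (8) with $\alpha^2=4^{-k}\rho_k(i)$ gives
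$$\sum_k\|I_k'\|_{L^2}\le C\sum_k2^{-k}s_k\sqrt{\rho_k(i)}\le C\Lambda.\qquad∎$$

**Completion of the proof.** Fix $r\in(0,2)$ and $\Lambda>0$. Apply the construction to
$$U=\{i:\ |\Delta_i|>r,\ \Lambda\le G_{ii}<2\Lambda\},$$
assuming this set is nonempty. Put $\epsilon_i=r/\Delta_i$ on $U$ and $\epsilon_i=0$ elsewhere, so that $|\epsilon_i|\le1$.

Let $\tilde\zeta$ be a copy of $\zeta$ and let $w$ be standard Gaussian in $\mathbb R^N$, with all three independent. For $t\in(0,1)$, define
$$\eta_i=\sqrt{1-t^2\epsilon_i^2}\;w_i+t\epsilon_i\sum_k(Q_k\zeta_k)(i).$$
Since $\sum_kQ_k^2=I$, the vector $\eta$ is standard Gaussian, and its cross-covariance with $\zeta$ has operator norm at most $t$. The Gaussian maximal correlation inequality of Gebelein therefore gives, for square-integrable $F$ and $F'$,
$$|\operatorname{Cov}(F(\zeta),F'(\eta))|\le t\,\|F(\zeta)\|_{L^2}\|F'(\eta)\|_{L^2}.\tag{9}$$

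For each $\tau$, let $\zeta^\tau$ equal $\tilde\zeta$ on $S_\tau$ and $\zeta$ elsewhere. Define $\xi^\tau$ like $\eta$, with $\zeta^\tau$ in place of $\zeta$. Given everything that the procedure of Lemma 3(b) has read, the unread coordinates remain independent standard Gaussians. Hence $(\zeta^\tau,\xi^\tau)$ has the law of $(\zeta,\eta)$ and is independent of $(S_\tau,\zeta|_{S_\tau},A_\tau)$. The vectors $\eta$ and $\xi^\tau$ agree outside $U$, and on $U$,
$$\eta_i-\xi_i^\tau=t\epsilon_i\sum_{(k,j)\in S_\tau}Q_k(i,j)\big(\zeta_k(j)-\tilde\zeta_k(j)\big).$$

Apply (3) with $x=\xi^\tau$, $x'=\eta$ and $A=A_\tau$. Take expectations and integrate over $\tau\in[-6b_{k_1},2b_{k_1}]$. This interval contains all the levels counted by the lengths $\ell_k(i,j)$.

*The left side.* Apart from the factor $t\epsilon_i$, vertex $i\in U$ contributes four terms.

- Pairing $\zeta$ with $f_i^+(\xi^\tau)$ gives $\mathbb EW_i\cdot\mathbb Ef_i^+(\eta)$, by the independence above.
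- Pairing $\zeta$ with $f_i^-(\eta)$ gives $-\mathbb E[W_if_i^-(\eta)]$.
- Pairing $\tilde\zeta$ with $f_i^+(\xi^\tau)$ gives $-\mathbb E[\widetilde W_if_i^+(\eta)]$, by the same independence and because $\tilde\zeta=\zeta^\tau$ on $S_\tau$.
- Pairing $\tilde\zeta$ with $f_i^-(\eta)$ gives zero.

The total is
$$t\sum_{i\in U}\epsilon_i\Big(\Delta_i\,\mathbb EW_i-\operatorname{Cov}(W_i,f_i^-(\eta))-\operatorname{Cov}(\widetilde W_i,f_i^+(\eta))\Big).$$
By (9) and Lemma 3(c), this is at least $t\Lambda|U|(r/10-Ct)$. Taking $t$ to be a small absolute multiple of $r$ makes it at least $cr^2\Lambda|U|$.

*The right side.* An edge $\{i,j\}$ lies in $\partial A_\tau$ for a set of levels of length $|\varphi(i)-\varphi(j)|$. Use Cauchy–Schwarz, the independence of $\xi^\tau$ and $A_\tau$, and Lemmas 3(a) and 2(c). The edge terms are then at most
$$2\beta\sqrt N\sqrt{128\Lambda|U|}\le C\beta N\sqrt\Lambda.$$
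The vertex terms are at most $16b_{k_1}\sqrt\nu\,\beta N$. Since $2^{k_1}\sqrt\nu\le2$, this is also at most $C\beta N\sqrt\Lambda$.

Comparing the two sides gives
$$\frac{|U|}N\le\frac{C\beta}{r^2\sqrt\Lambda}.$$
Sum this over $\Lambda=2^l\Lambda_0$ for $l\ge0$. By Markov's inequality, the fraction of vertices with $G_{ii}<\Lambda_0$ is at most $\Lambda_0\,\mathrm{esc}(\nu)$. Choosing $\Lambda_0^{3/2}=\beta/(r^2\,\mathrm{esc}(\nu))$ yields
$$\frac{\#\{i:|\Delta_i|>r\}}N\le C\Big(\frac{\beta^2\,\mathrm{esc}(\nu)}{r^4}\Big)^{1/3}.$$
The left side is also at most $1$. Integrating against $\frac54r^{1/4}\,dr$ proves (4), because $5/4<4/3$. ∎

### A.3 Proof of Theorem 2

**Step 1: exchanging policies.** Fix $\lambda\in\Sigma_M$ and an objective $m$. For $x\in\mathbb R^N$, put
$$f_i(\pi)=\frac{\lambda_mv_i^m(\pi)}B,\qquad V_i(\pi,x)=x_if_i(\pi)+\frac1B\sum_{l\ne m}\lambda_lX_i^lv_i^l(\pi).$$
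Let $F(x)=\max_\pi\sum_iV_i(\pi,x)$, and choose a measurable maximizer $\pi_x$.

Given $A$, let $k_i$ be the distance from $i$ to the nearest agent on the other side of the partition $(A,A^c)$. A shortest path to that agent crosses $\partial A$, so
$$\gamma^{k_i}\le\sum_{e\in\partial A}\gamma^{\operatorname{dist}(i,e)}.$$
Compare $\pi_x$ with the policy that follows $\pi_{x'}$ on $A$ and $\pi_x$ elsewhere. The optimality of $\pi_x$ and Lemma 1 give
$$\sum_{i\in A}\big(V_i(\pi_{x'},x)-V_i(\pi_x,x)\big)\le\sum_{e\in\partial A}\hat c_e(x),$$
where
$$\hat c_e(x)=2\sum_i\gamma^{\operatorname{dist}(i,e)}\Big(|x_i|+\sum_{l\ne m}\lambda_l|X_i^l|\Big).$$
Adding the same inequality with $x$ and $x'$ interchanged gives
$$\sum_{i\in A}(x_i'-x_i)\big(f_i(\pi_x)-f_i(\pi_{x'})\big)\le\sum_{e\in\partial A}\big(\hat c_e(x)+\hat c_e(x')\big).\tag{10}$$

**Step 2: applying Theorem 1.** Write $X^m=Y+Z$, where $Y$ and $Z$ are independent vectors with independent $\mathsf N(1/2,\sigma^2/2)$ entries. Condition on $Y$ and on all $X^l$ with $l\ne m$. Then $X^m=X(\eta):=Y+\frac12\mathbf 1+\sigma\eta/\sqrt2$ for a standard Gaussian vector $\eta$.

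For $u\in(0,1]$, define $f^\pm(\eta)=f(\pi_{X(\eta)\pm uY})$. By (10), condition (3) holds with $\nu=u^2$ and
$$c_e(\eta)=\frac{\sqrt2}\sigma\max_\pm\hat c_e\big(X(\eta)\pm uY\big),\qquad c_i=\frac{2\sqrt2}\sigma|Y_i|.$$
The corresponding $\beta$ depends on the conditioning. Assumptions 1–2 give $\mathbb E\beta^2\le CDK^2/\sigma^2$.

By the definition of $F$,
$$F(X^m+uY)+F(X^m-uY)-2F(X^m)\le u\sum_iY_i\big(f_i^+(\eta)-f_i^-(\eta)\big).$$
Take the conditional expectation, apply Hölder's inequality with exponents $5$ and $5/4$, and use (4). After averaging over the conditioning, the expected left side is at most $CuN\alpha$, where
$$\alpha=\big(DK^2\sigma^{-2}\,\mathrm{esc}(u^2)\big)^{1/4}.$$

By symmetry, the same bound holds with $Z$ in place of $Y$. Convexity gives
$$F\big((1\pm u/2)X^m\big)\le\tfrac12F(X^m\pm uY)+\tfrac12F(X^m\pm uZ).$$
Let $\lambda^\pm$ be $\lambda$ with its $m$-th coordinate multiplied by $1\pm u/2$. We conclude that
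$$\mathbb E\big[\Psi(\lambda^+)+\Psi(\lambda^-)-2\Psi(\lambda)\big]\le CuB\alpha.\tag{11}$$

**Step 3: uniformity in the weights.** Let $\mathcal W=\{w\in\mathbb R_+^M:\|w\|_1\le2\}$. For $w\in\mathcal W$, $\Psi(w)$ is a $(2B/\sqrt N)$-Lipschitz function of $g$. By Gaussian concentration,
$$\mathbb P\big(|\Psi(w)-\mathbb E\Psi(w)|>BN^{-1/4}\big)\le2e^{-\sqrt N/8}.$$
Outside an event of probability $Me^{-N/2}$, we have $\|X^l\|_2\le3\sqrt N$ for every $l$. Then $|J^l|\le3B$, so $\Psi$ is $3B$-Lipschitz in $\ell^1$. Its expectation is $2B$-Lipschitz.

Take an $N^{-1/4}$-net of $\mathcal W$ in $\ell^1$ with at most $(5N)^M$ points. A union bound shows that, with the probability stated in the theorem, these norm bounds hold and
$$\sup_{w\in\mathcal W}|\Psi(w)-\mathbb E\Psi(w)|\le6BN^{-1/4}.$$

On this event, let $\pi,\pi'$ be $\delta$-optimal for $\lambda$, and take $u=\delta^{1/8}$. Evaluate $\lambda^+\cdot J$ at $\pi$ and $\lambda^-\cdot J$ at $\pi'$. With (11) and $\delta\ge1/N$, this gives
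$$\frac u2\,\lambda_m\big(J^m(\pi)-J^m(\pi')\big)\le CuB\alpha+24BN^{-1/4}+2\delta B\le CuB\alpha+26Bu^2.$$
Since $\mathrm{esc}(u^2)\ge u^2$, we have $u\le\alpha$. This proves (i).

**Step 4: reaching a target.** The minimizer $\lambda^*$ of (2) has positive coordinates. Its optimality condition provides a scalar $\vartheta$ and a vector
$$z\in\partial\Psi(\lambda^*)=\operatorname{conv}\{J(\pi):\pi\text{ is optimal for }\lambda^*\}$$
such that
$$z_m-\omega/\lambda_m^*=y_m-\vartheta\quad\text{for all }m.\tag{12}$$
Multiply by $\lambda_m^*$ and sum. Since $\lambda^*\cdot z=\Psi(\lambda^*)\ge\lambda^*\cdot y$, we get $\vartheta\le M\omega$. By (i), every $\delta$-optimal policy $\pi$ satisfies $J^m(\pi)\ge z_m-\omega/\lambda_m^*\ge y_m-M\omega$. ∎

### A.4 Proofs of Corollaries 1 and 2

**Corollary 1.** Let $k_i$ be the distance from $i$ to the outside of its block. Assumption 2 gives $\sum_i\gamma^{k_i}\le2K\theta N$. Applying Lemma 1 twice in each block shows that $\pi^{(t)}$ loses at most
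$$\frac{4B}N\sum_i\gamma^{k_i}\sum_m\lambda_m^{(t)}|X_i^m|\le\delta_0B,\qquad\delta_0=12\sqrt{2K\theta},$$
against the optimum for $\lambda^{(t)}$.

By (12), $\omega/\lambda_m^*\le6B+M\omega$, so $\lambda^*$ lies in the projection set. Put $E_t=\|\lambda^{(t)}-\lambda^*\|_2^2$. The function $\Phi$ is $\omega$-strongly convex, and $J(\pi^{(t)})$ is a $\delta_0B$-subgradient of $\Psi$ at $\lambda^{(t)}$. Hence
$$\langle d_t,\lambda^{(t)}-\lambda^*\rangle\ge\omega E_t-\delta_0B,\qquad\|d_t\|_2^2\le M(12B+M\omega)^2.$$
The projected step gives $tE_{t+1}\le(t-1)E_t+\delta_0B/\omega+\|d_t\|_2^2/(4\omega^2t)$. Summing,
$$E_{t+1}\le\frac{\delta_0B}\omega+\frac{M(12B/\omega+M)^2(1+\log t)}{4t}.$$
Thus $E_t\le\delta^2/(144M)$ for all $t$ beyond a polynomial threshold. The policy $\pi^{(t)}$ is $(\delta_0+6\sqrt{ME_t})$-optimal for $\lambda^*$, and so it is then $\delta$-optimal. Apply Theorem 2(ii). ∎

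**Corollary 2.** Let $F(x)$ be the temperature times the logarithm of the partition function with fields $x$. At zero temperature, take its limit. The function $F$ is convex, and the vector $f(x)$ of Gibbs averages is a subgradient.

Deleting the edges of $\partial A$ changes $F$ by at most $|\partial A|$ and makes it a function of $x_A$ plus a function of $x_{A^c}$. Therefore
$$\sum_{i\in A}(x_i'-x_i)\big(f_i(x)-f_i(x')\big)\le F(x_A',x_{A^c})+F(x_A,x'_{A^c})-F(x)-F(x')\le4|\partial A|.$$
Apply Theorem 1 to $f^\pm(\eta)=f((h\pm u)\mathbf 1+\sigma\eta)$, with $\nu=u^2$ and $c_e=c_i=2/\sigma$. ∎

### A.5 Proofs of Propositions 1 and 2

**Proposition 1.** Consider the walk that crosses each edge at rate $1$ and is killed at rate $\nu$. Started at $i$, its expected time at $i$ is $G_{ii}$. Hence $1/G_{ii}=\nu+\deg(i)\,p_i$, where $p_i$ is the probability of being killed before returning, once the walk has left $i$.

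Let $P_T$ be the probability that simple random walk from a uniform vertex does not return within $T$ steps. Then
$$\mathrm{esc}(\nu)\le\nu+D(P_T+\nu T).$$
For finite planar graphs of maximum degree $D$, Gurel-Gurevich & Nachmias (2013) prove that $P_T\le C_D/\log T$ for $T\ge2$. Taking $T=\lceil2\nu^{-1/2}\rceil$ gives (i).

For fixed $T$, $P_T$ converges under local convergence. If the limit is recurrent, the limiting value tends to zero as $T\to\infty$. This gives (iii).

For (ii), put $\ell=\lceil2\nu^{-1/4}\rceil$ and use the test function
$$h_j=\Big(1-\frac{\log(1+\operatorname{dist}(i,j))}{\log(1+\ell)}\Big)_+$$
in (1). Each dyadic annulus contributes at most $C_{A_0}/\log^2\ell$ to the edge sum. Hence $\mathcal D(h)\le C_{A_0}/\log\ell+\nu A_0\ell^2$. ∎

**Proposition 2.** (i) Let $w_i=\frac12\min\{1,G_{ii}^{-1/2}\}$ and $f^\pm\equiv\pm w$. For $x\in\mathbb R^N$, put $h=G\operatorname{diag}(w)x$. Summing $(\mathcal L+\nu I)h$ over $A$ gives
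$$\Big|\sum_{i\in A}w_ix_i\Big|\le\sum_{\{i,j\}\in\partial A}|h_i-h_j|+\nu\sum_{i\in A}|h_i|.$$
So (3) holds with $c_{\{i,j\}}=2|h_i-h_j|$ and $c_i=2\sqrt\nu|h_i|$. The expected sum of their squares is $4\sum_iw_i^2G_{ii}\le N$. Since $1/G_{ii}\le D+1$, we have $\Delta_i=2w_i\ge1/((D+1)G_{ii})$.

(ii) On a single vertex, $\mathrm{esc}(\nu)=\nu$. Take $f^\pm(x)=\frac14\arctan x\pm\frac12\nu^{1/4}$. The left side of (3) is at most
$$\nu^{1/4}|x'-x|-\frac{(x'-x)^2}{4(1+x^2+x'^2)}\le\sqrt\nu\,(1+x^2+x'^2).$$
Thus $c_i(x)=\frac12+x^2$ is admissible with $\beta=3$, while the gap is $\nu^{1/4}$. ∎

### A.6 Proof of Theorem 3

In this subsection, constants may depend on $d$, and boundaries are taken in $\mathbb Z^d$. Let $\Gamma=(\log n)^{3/4}$ if $d=2$, and $\Gamma=1$ if $d\ge3$. Let $\mathfrak A_i$ be the family of connected subsets of the grid that contain $i$ and have connected complement in $\mathbb Z^d$. We use three published facts.

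- At most $C^p$ members of $\mathfrak A_i$ have $|\partial A|=p$ (Ding & Zhuang, 2024).
- For standard Gaussian $\eta$, $\mathbb E\max_{A\in\mathfrak A_i}(\sum_{j\in A}\eta_j)_+/|\partial A|\le C\Gamma$. See Chalker (1983) and Fisher et al. (1984) for $d\ge3$, and Ding & Wirth (2023, Theorem 1.6) for $d=2$.
- If the increments of a centered process are sub-Gaussian in the canonical metric of a Gaussian process, then its expected supremum is at most $C$ times that of the Gaussian process. This is Talagrand's comparison theorem (see Ding & Zhuang, 2024, Lemma 2.1).

**Lemma 4.** *Let $\eta,\eta'$ be independent standard Gaussian vectors. For $x\in\{\pm1\}^N$, put*
$$\mathcal H(x)=\varepsilon\sum_i\eta_ix_i-\sum_{\{i,j\}\in\mathcal E}\kappa_{ij}\mathbf 1\{x_i\ne x_j\},\qquad\kappa_{ij}=1+\tfrac s2(\eta_i'+\eta_j').$$
*For each $\theta>0$ there is $c_\theta>0$ with the following property. If $s\le c_\theta$ and $\varepsilon\Gamma\le c_\theta$, then with probability at least $0.8$ there are configurations $x^\pm$ such that $\mathcal H(x^\pm)\ge\max\mathcal H-2dn^{d-1}$ and $x_i^\pm=\pm1$ at all but $\theta N$ sites.*

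**Proof.** Fix all spins outside the grid to $+1$, with $\kappa=1$ on outgoing edges. This lowers $\mathcal H$ by an amount between $0$ and $2dn^{d-1}$. Let $x^+$ maximize the modified function, and let $F(\eta)$ be the maximum. Write $\eta^A$ for $\eta$ with its signs reversed on $A$, and put $\Xi_A=F(\eta^A)-F(\eta)$.

If $x_i^+=-1$, let $A\in\mathfrak A_i$ be the minus cluster of $i$ with its holes filled. Every edge of $\partial A$ joins opposite spins. Reversing both the spins and the fields on $A$ shows that $\Xi_A\ge\sum_{e\in\partial A}\kappa_e$.

For $|\partial A|=p$, the last sum is Gaussian with mean $p$ and variance at most $ds^2p$. By the first fact, it is at least $|\partial A|/2$ for all $A\in\mathfrak A_i$, outside an event of probability $\sum_{p\ge1}C^pe^{-p/(8ds^2)}$.

Given the other variables, $\Xi_A-\Xi_{A'}$ is an odd function of $\eta$ on $A\triangle A'$, with Lipschitz constant $2\varepsilon|A\triangle A'|^{1/2}$. For $p=|\partial A|\le p'=|\partial A'|$, the sub-Gaussian norm of $\Xi_A/p-\Xi_{A'}/p'$ is therefore at most
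$$C\varepsilon\big(|A\triangle A'|^{1/2}/p'+|A|^{1/2}(1/p-1/p')\big)\le C\varepsilon\,\|\mathbf 1_A/p-\mathbf 1_{A'}/p'\|_2.$$
The same comparison holds after adding an index at which both processes vanish. The second and third facts now give $\mathbb E\max_A(\Xi_A)_+/|\partial A|\le C\varepsilon\Gamma$.

For small $c_\theta$, it follows that $\mathbb P(x_i^+=-1)\le\theta/10$ for every $i$. Markov's inequality, together with the symmetric argument for $x^-$, finishes the proof. ∎

**The instances.** Each agent begins in a start state, chooses $x_i\in\{\pm1\}$, and moves to state $x_i$. Let $n_i$ be the number of its neighbors in the opposite state. The agent next enters a clash state with probability $n_i/(2d)$, and otherwise enters an absorbing state. The clash state also leads to the absorbing state.

The *signal* reward is $x_i$ in the start state. The *clash* reward is $-4d$ in the clash state. With discount $1/2$, their values are $x_i$ and $-n_i/2$. Randomized policies give averages over $x$, so deterministic maximizers exist.

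Take $\theta=1/(40(d+1))$. We work on the event of Lemma 4 intersected with the event that $\frac1N\sum_i|g_i^m|\le2$ for all $m$. For large $n$, this has probability at least $1/2$.

(i) Let the two rewards be clash plus signal and clash minus signal. Then $N(J^1+J^2)/2=\mathcal H$, with $\varepsilon=s=\sigma/\sqrt2$. For small $\sigma$, the perturbation changes each return by at most $1/20$. Hence $J(x^\pm)$ is within $0.1$ of $\pm(1,-1)$ in each coordinate, and $J^1+J^2\le0.1$ for every $x$. Splitting the grid into two halves of opposite signs gives both returns at least $-0.1$ when $n\ge40$.

Consider $\lambda=(\frac12+h,\frac12-h)$ with $h\ge0$, so that
$$\lambda\cdot J=\mathcal H/N+h(J^1-J^2).$$
Let $x$ be a maximizer. If $(J^1-J^2)(x)\le(J^1-J^2)(x^+)$, then $x^+$ is within $2d/n\le B/n$ of the optimum, and $J^2(x^+)\le-0.9$. Otherwise $(J^1-J^2)(x)\ge1.8$, which forces $J^2(x)\le-0.8$. The case $h\le0$ is symmetric.

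(ii) Let the three rewards be $a$ times the signal, $-a$ times the signal, and the clash reward, where $a=\min\{1,c_\theta/(\sqrt2\,\sigma\Gamma)\}$. For uniform weights, $3N\lambda\cdot J=\mathcal H$, with $\varepsilon=\sqrt2\,a\sigma$ and $s=\sigma$. Both $x^+$ and $x^-$ are therefore $(1/n)$-optimal. For small $\sigma$,
$$J^1(x^+)-J^1(x^-)\ge a(2-4\theta-4\sigma)\ge a.\qquad∎$$
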